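# Safe and Unsafe Learning Rates for Branching Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Q-learning for Branching Markov Decision Processes (BMDPs) is known to converge when the learning rate decays, but it has been run with a constant rate. We ask whether this is safe. We show that for every constant rate in $(0,1)$ there is a two-type model of finite cost on which the Q-values grow exponentially almost surely, in whatever order the entities are expanded. We then determine the largest safe rate up to an absolute constant. It is $\Theta(1/(dB^2\log\tau))$, where $d$ bounds the number of offspring, $B$ bounds the optimal Q-values in units of the least cost, and $1/\tau$ is a lower bound on the frequency with which each Q-value is updated. Finally, we give a modified update that evaluates a branching Markov chain from complete episodes and is stable at every rate.

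## 1 Introduction

A BMDP describes a population of entities of finitely many types. In each step a controller picks an entity and an action and pays a cost, and the entity is replaced by a random list of offspring. The aim is to minimise the expected cost until extinction. A Branching Markov Chain (BMC) is a BMDP with one action per type.

Hahn, Perez, Schewe, Somenzi, Trivedi and Wojtczak [8] adapted Q-learning to this model. Their proof of almost sure convergence uses decaying learning rates and selects the Q-value to update independently at random. Their experiments use the constant rate $0.1$, and the Q-values updated are those of the entities that occur in simulated episodes.

Neither change alone causes a blow-up. With independent selection, the expected Q-values stay bounded at every constant rate. With decaying rates, convergence along episodes is known when all strategies have finite expected running time [9]. Without branching, the Q-values cannot grow faster than linearly even under both changes. This leads to our question: *which constant learning rates keep Q-learning stable on a BMDP of finite optimal cost?*

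As a motivating example, consider a request $q$ that fails with probability $1\%$. A failure starts a recovery job $r$, which issues 30 new requests. Every step costs 1:
$$q\longrightarrow 1\%: r\ \text{ or }\ 99\%:\varnothing,\qquad\qquad r\longrightarrow q^{30}.$$
The expected total costs of $q$ and $r$ are about $1.44$ and $44.3$.

Now run Q-learning at rate $0.1$ on episodes that start at $q$. A failure sets $Q(q)$ to at least $0.1\,Q(r)$. The recovery job is expanded next, and its update counts this inflated value 30 times. So $Q(r)$ is multiplied by at least $0.9+0.1\cdot30\cdot0.1=1.2$. The many episodes without a failure do not correct this, because they never update $Q(r)$.

Theorem 4 shows that both Q-values grow asymptotically by a factor of at least $e^{0.00137}$ per episode. Over 20,000 episodes, the default number in [8], this rate compounds to more than $10^{11}$.

### 1.1 Related work

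The closest works are [8] and its sequel on recursive MDPs [9]. The latter proves that Q-learning with decaying rates converges on single-exit recursive MDPs in which all strategies are proper. Convergence theorems for asynchronous updates with decaying rates go back to Tsitsiklis [14]. The only result of [8] for constant rates is convergence in expectation for BMCs, proved under independent selection. Theorem 10(a) below shows that independence cannot be dropped from it, even if every type keeps a fixed minimal probability of selection.

Constant-rate Q-learning on finite discounted MDPs is well studied. There are error bounds [3], descriptions of the stationary law [17], and recent single-trajectory bounds in which the rate depends only logarithmically on the least visiting frequency [11]. In that setting the table is bounded on every run, so stability is not in question. It is also known that correlated samples bias constant-rate iterations [10]. We show that branching can compound such a bias without limit.

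Qu and Wierman [12] analyse asynchronous iterations under an exploration condition similar to ours, with bounded noise and decaying rates. Noise that grows with the iterate, as it does here, is covered by the Lyapunov method of Chen et al. [5], surveyed in [4], which gives sufficient conditions on the rate for independent or Markovian samples. We borrow from [5] the idea of replacing the maximum norm by a high power norm. Our stability bound allows arbitrary adaptive selection, and it comes with a matching divergence result.

The classical divergence examples in reinforcement learning use function approximation [2, 15], and there are further examples for average-reward methods [1, 16]. We know of none for tabular Q-learning with positive costs and finite optimal values. The mechanism in Section 5 is a form of the hot stove effect of Denrell and March [6]: an overestimated cost is seldom sampled again, so the error persists. The identity in Section 6 is a relative of the telescoping of temporal-difference errors [13] and of the conserved sum in differential Q-learning [16].

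### 1.2 Summary of the results

- No constant rate in $(0,1)$ is safe for all BMCs of finite cost, under any order of expansion. This remains true with at most two offspring per entity. The learned strategy can be arbitrarily bad (Section 3).
- Every rate $\lambda\le 1/(400\,dB^2\ln(10\tau))$ is safe (Section 4).
- This bound is optimal in all three parameters up to an absolute constant. For $\tau\ge(dB)^{12}$ it is optimal already for the episodic $\varepsilon$-greedy algorithm of [8] (Section 5).
- For BMCs and complete episodes, reading an entity's value when it is expanded, rather than when it is spawned, gives stability at every rate (Section 6).

We have not optimised numerical constants.

## 2 Problem Definitions

### 2.1 Branching Markov Decision Processes

A BMDP has a finite set $P$ of types and a finite non-empty set $A(q)$ of actions for each $q\in P$. Each *pair* $i=(q,a)$ with $a\in A(q)$ has a cost $c(i)>0$ and a finitely supported distribution $p(i)$ on finite lists of types. *Expanding* an entity of type $q$ with action $a$ costs $c(i)$ and replaces the entity by a list $\beta$ drawn from $p(i)$. We write $\varnothing$ for the empty list and $q^K$ for $K$ copies of $q$. We extend any function $x$ on types to lists by $x(\beta)=\sum_j x(\beta_j)$.

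Let $c^*(q)$ be the optimal expected total cost from one entity of type $q$. By [8, Section 3], following [7], $c^*$ is the least solution in $[0,\infty]^P$ of
$$x(q)=\min_{a\in A(q)}\Big(c(q,a)+\sum_\beta p(q,a)(\beta)\,x(\beta)\Big).$$
Throughout, $c^*$ is finite and costs are scaled so that $c(i)\ge1$. In our examples all costs are 1 unless stated otherwise.

A *table* is a non-negative vector $Q$ indexed by the pairs. Put
$$V_Q(q)=\min_{a\in A(q)}Q(q,a),\qquad T(Q)(i)=c(i)+\sum_\beta p(i)(\beta)\,V_Q(\beta).$$
The optimal table $Q^*(i)=c(i)+\sum_\beta p(i)(\beta)c^*(\beta)$ satisfies $V_{Q^*}=c^*$ and $T(Q^*)=Q^*$. We write $n$ for the number of pairs, $d\ge1$ for a bound on the length of offspring lists, and $B$ for a bound on the entries of $Q^*$.

### 2.2 Q-learning

Fix a rate $\lambda\in(0,1)$ and any initial table $Q_0$. An *update* of the pair $i$ draws a fresh $\beta$ from $p(i)$ and sets
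$$Q(i)\leftarrow(1-\lambda)\,Q(i)+\lambda\big(c(i)+V_Q(\beta)\big).$$
We often use that the new value is at least $1-\lambda$ times the old one. A *selection rule* decides in each step which pair to update, if any. It may use the whole past and private randomness.

*Episodic Q-learning* is the following selection rule. Each episode starts with one entity of a fixed initial type. In each step a *scheduler*, which may also use the past and randomness, picks an entity that is present. With probability $\varepsilon$ the action is uniformly random, and otherwise it is greedy, that is, of least Q-value. The entity is expanded, and its offspring is used for the update. The episode ends at extinction or after $L$ steps. Episodes are *complete* if $L=\infty$. The algorithm of [8] uses the *uniform scheduler*, which picks an entity uniformly at random.

For a BMC we may draw the whole family tree of each episode in advance and reveal it as entities are expanded. These trees are i.i.d. The scheduler and the cap $L$ only determine which part of a tree is revealed, and in which order.

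### 2.3 Stability

**Definition 1.** Group the steps into *rounds* of $L$ steps. A selection rule has *coverage* $\tau$ if, conditionally on the past at the start of any round, each pair is updated in that round with probability at least $L/\tau$.

Clearly $L\le\tau$, and summing over the pairs gives $n\le\tau$. A minimal selection probability $p_{\min}$ in each step, as in [8], is the case $L=1$, $\tau=1/p_{\min}$. Episodes with finite $L$ become rounds when padded with idle steps. With $\varepsilon>0$ and the uniform scheduler they have finite coverage, provided every type can be expanded within $L$ steps.

**Definition 2.** Let $Q_k$ be the table after $k$ rounds or episodes. Q-learning is *stable* if $\sup_k\mathbb E\|Q_k\|_\infty<\infty$. It *diverges exponentially* if $\liminf_k\frac1k\ln\|Q_k\|_\infty>0$ almost surely.

By Fatou's lemma, exponential divergence excludes stability. It needs both branching and dependent selection, as the next proposition shows. Part (a) is essentially the argument of [8, Section 5].

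**Proposition 3.**

(a) If the sequence of pairs is generated independently of the offspring draws, then Q-learning is stable for every $\lambda$.

(b) If $d=1$, then $\|Q\|_\infty$ grows by at most $\lambda\max_ic(i)$ per step.

*Proof.* (a) Condition on the sequence of pairs, and take $\kappa\ge1$ with $Q_0\le\kappa Q^*$. The map $T$ is monotone and concave. So $\mathbb EQ\le\kappa Q^*$ implies $\mathbb E\,T(Q)\le T(\kappa Q^*)\le\kappa Q^*$, and every update preserves the bound $\mathbb EQ\le\kappa Q^*$.

(b) Here $V_Q(\beta)\le\|Q\|_\infty$. ∎

## 3 Divergence for BMCs with Finite $c^*$

### 3.1 Two types

For an integer $K$ and $0<\theta<1/K$, let $\mathcal B(K,\theta)$ be the BMC with initial type $q$ and rules
$$q\longrightarrow\theta:r\ \text{ or }\ 1-\theta:\varnothing,\qquad\qquad r\longrightarrow q^K.$$
Its costs are $c^*(q)=(1+\theta)/(1-\theta K)$ and $c^*(r)=1+Kc^*(q)$.

**Theorem 4.** Let
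$$\gamma=\theta\Big(\ln(1-\lambda+\lambda^2K)+\frac{\theta K}{1-\theta K}\ln(1-\lambda)\Big).$$
For every scheduler and every $2\le L\le\infty$, episodic Q-learning on $\mathcal B(K,\theta)$ almost surely satisfies
$$\liminf_k\tfrac1k\ln Q_k(q)\ge\gamma\qquad\text{and}\qquad\liminf_k\tfrac1k\ln Q_k(r)\ge\gamma.$$
If $\lambda K>1$, then $\gamma>0$ for all sufficiently small $\theta$.

*Proof.* Let $R_k$ be the number of entities of type $r$ in the $k$-th family tree. If $R_k=0$, then episode $k$ leaves $Q(r)$ unchanged.

If $R_k\ge1$, the first step makes $Q(q)\ge\lambda Q_{k-1}(r)$. The only entity present then has type $r$, so the second step makes $Q(r)\ge(1-\lambda+\lambda^2K)Q_{k-1}(r)$. At most $R_k-1$ further updates of $r$ follow. Hence $Q_k(r)\ge e^{\xi_k}Q_{k-1}(r)$, where
$$\xi_k=\mathbf 1\{R_k\ge1\}\big(\ln(1-\lambda+\lambda^2K)+(R_k-1)\ln(1-\lambda)\big).$$

An entity of type $r$ has on average $\theta K$ grandchildren of type $r$, so $\mathbb E[R_k-1\mid R_k\ge1]=\theta K/(1-\theta K)$. The $\xi_k$ are therefore i.i.d. with mean $\gamma$. Since $Q(r)$ is positive after its first update, the strong law of large numbers gives the claim for $r$.

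For $q$, let $k'\le k$ be the last episode with $R_{k'}\ge1$, and let $N_{k'}$ be the size of its tree. Then
$$Q_k(q)\ge\lambda\,Q_{k'-1}(r)\,(1-\lambda)^{N_{k'}+k-k'}.$$
The tree sizes are i.i.d. with finite mean, and so are the gaps between episodes with $R\ge1$. Hence $N_{k'}+k-k'=o(k)$ almost surely, which gives the claim for $q$.

Finally, $\gamma/\theta\to\ln(1+\lambda(\lambda K-1))$ as $\theta\to0$. ∎

The example in the introduction has $\lambda=0.1$, $K=30$ and $\theta=0.01$, which gives $\gamma=0.00137\ldots$ The divergence also corrupts the learned strategy.

**Corollary 5.** Suppose $\gamma>0$. Add to $\mathcal B(K,\theta)$ a new initial type $s$ with two actions: $a$ spawns $q$ at cost 1, and $b$ spawns nothing at an arbitrarily large cost $C$. If $\varepsilon>0$ and $L\ge3$, then almost surely $b$ is the only greedy action at $s$ from some episode on.

*Proof.* Action $a$ is taken infinitely often almost surely. The episodes in which it is taken act on $Q(q)$ and $Q(r)$ as episodes of $\mathcal B(K,\theta)$ with cap $L-1$, so $Q(q)\to\infty$. Each update of $(s,a)$ makes $Q(s,a)\ge\lambda Q(q)$, whereas $Q(s,b)\le\max\{Q_0(s,b),C\}$ at all times. ∎

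### 3.2 Binary branching

Theorem 4 uses more than $1/\lambda$ offspring. With more types, two offspring suffice.

**Theorem 6.** Let $\lambda\in(0,1)$ and $J=\lceil\ln(4/\lambda)/(2\lambda)\rceil$. There is a BMC with $d=2$ and $B=5J$ on which episodic Q-learning diverges exponentially, for every scheduler and every $4J\le L\le\infty$.

*Proof.* Take a binary tree with $J$ leaves, $2J-1$ vertices, root $r$ and height $h$. The types are its vertices and the initial type $q$. An inner vertex spawns its two children, and a leaf spawns $qq$. Type $q$ spawns $r$ with probability $\theta$ and nothing otherwise. As $\theta\to0$, the largest cost $c^*(r)$ tends to $4J-1$.

Since $(1-\lambda)^{2J}\le\lambda/4$, we have
$$\Gamma:=2\lambda\sum_{j=0}^{J-1}(1-\lambda)^{2j}=\frac{1-(1-\lambda)^{2J}}{1-\lambda/2}>1.$$
Define $\omega\in(0,1)$ by $\omega^{h+1}\Gamma=1$. Let $U=\sum_v\omega^{\operatorname{depth}(v)}Q(v)$, where $v$ ranges over the vertices.

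Consider an episode whose family tree has $R$ entities of type $r$. Write $U$ and $y=Q(r)$ for the values before it, and $U'$ for the value of $U$ after it. Each vertex type is updated at most $R$ times, so $U'\ge(1-\lambda)^RU$.

If $R=1$, the episode has $4J$ steps and expands each vertex once, before its children. An inner vertex therefore reads the old values of its children. The first step makes $Q(q)\ge\lambda y$. When $j$ leaves have been expanded, $q$ has been updated at most $2j$ more times, so the next leaf reads $Q(q)\ge\lambda y(1-\lambda)^{2j}$. Hence
$$U'\ge(1-\lambda)U+\frac\lambda\omega(U-y)+\lambda\omega^h\Gamma y=\Big(1-\lambda+\frac\lambda\omega\Big)U.$$

So the increments of $\ln U$ are bounded below by i.i.d. variables that vanish when $R=0$. Given $R\ge1$, their mean is at least
$$(1-\theta)^{2J}\ln\Big(1-\lambda+\frac\lambda\omega\Big)+\frac{4J\theta}{1-2J\theta}\ln(1-\lambda).$$
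Here we used $R\le2(R-1)$ for $R\ge2$, and $\mathbb E[R-1\mid R\ge1]=2J\theta/(1-2J\theta)$. This mean is positive for small $\theta$, and the strong law completes the proof. ∎

## 4 Stability for Small Learning Rates

We measure the relative errors
$$u_i=\frac{Q(i)}{Q^*(i)}-1,\qquad \Delta(Q)=\max_i|u_i|.$$
Fix an accuracy $\eta\in(0,1]$ and an even integer $m$, and put
$$M=\max\{\eta,\Delta(Q)\},\qquad\Psi=\eta^m+\sum_iu_i^m.$$
Then $M^m\le\Psi\le2nM^m$.

The next lemma shows that no choice of pair can raise the expectation of $\Psi$ by more than an exponentially small fraction, while a pair with nearly maximal error lowers it. This is why the coverage enters the safe rate only through its logarithm.

**Lemma 7.** Let $m\ge4B+2$ and $\lambda\le\eta^2/(40\,m\,dB)$, and put $\alpha=\lambda m/B$. For any table, an update of any pair $i$ has the following properties.

(a) It changes $u_i$ by at most $M/(10m)$.

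(b) The expected change of $\Psi$ is at most $\alpha\,e^{-(m-2)/(4B)}M^m$.

(c) If $|u_i|\ge(1-1/m)M$, the expected change of $\Psi$ is at most $-\alpha M^m/11$.

*Proof.* Write $\Delta=\Delta(Q)$, $u=u_i$ and $\delta=1/Q^*(i)\in[1/B,1]$. We have $\max\{0,1-\Delta\}Q^*\le Q\le(1+\Delta)Q^*$. Taking minima over actions gives $|V_Q-c^*|\le\Delta c^*$.

Let $Y=\delta V_Q(\beta)$ and $Y^*=\delta c^*(\beta)$. Then $\mathbb EY^*=1-\delta c(i)\le1-\delta$, and the change of $u$ is
$$h=\lambda\big(\mu-u+Y-\mathbb EY\big),\qquad\text{where }\mu=\mathbb EY-\mathbb EY^*,\quad|\mu|\le(1-\delta)M.$$

Since $1+\Delta\le2M/\eta$, we have $0\le Y\le2M\delta dB/\eta$ and $\mathbb EY\le2M/\eta$. So $\operatorname{Var}Y\le4M^2\delta dB/\eta^2$. Using $|\mu-u|\le2M$ and $\delta dB\ge1$, we get
$$|h|\le\frac{4\lambda M\delta dB}{\eta}\le\frac{\delta M}{10m},\qquad\mathbb Eh^2\le\frac{8\lambda^2M^2\delta dB}{\eta^2}\le\frac{\lambda\delta M^2}{5m}.$$
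This proves (a).

By Taylor's theorem, $(u+h)^m-u^m\le mu^{m-1}h+\frac{m^2}2(|u|+|h|)^{m-2}h^2$. With $y=|u|/M\in[0,1]$, the expected change of $\Psi$ is thus at most $\lambda mM^mf(y)$, where
$$f(y)=y^{m-1}(1-\delta-y)+\frac\delta{10}\Big(y+\frac\delta{10m}\Big)^{m-2}.$$

*Case $y\ge1-\delta/2$.* Here $y\ge1/2$, so $(y+\frac{\delta}{10m})^{m-2}\le e^{1/5}y^{m-2}\le\frac52y^{m-1}$. Hence $f(y)\le-\delta y^{m-1}/4$, and (b) holds. The hypothesis of (c) falls under this case because $m\ge2B$. It gives $y^{m-1}\ge1/e$, so $f(y)\le-1/(11B)$, which proves (c).

*Case $y<1-\delta/2$.* Maximising over $y\ge0$ bounds the first term of $f$ by $(1-\delta)^m/m\le e^{-m/B}/(4B)$. The second term is at most $\frac\delta{10}e^{-\delta(m-2)/4}$. This expression decreases in $\delta$ for $\delta\ge4/(m-2)$, and $1/B\ge4/(m-2)$, so it is at most $e^{-(m-2)/(4B)}/(10B)$. Adding the two bounds gives (b). ∎

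**Theorem 8.** Let the selection rule have coverage $\tau$, let $\eta\in(0,1]$, and let
$$\lambda\le\frac{\eta^2}{400\,dB^2\ln(10\tau)}.$$
Then for all $k$,
$$\mathbb E\,\Delta(Q_k)\le1.2\Big(\eta+\max\{\eta,\Delta(Q_0)\}\exp\Big(-\frac{\lambda kL}{40\,nB\tau}\Big)\Big).$$
In particular, Q-learning is stable whenever $\lambda\le1/(400\,dB^2\ln(10\tau))$.

*Proof.* Let $m$ be the least even integer with $m\ge2+8B\ln(10\tau)$. Then $m\le10B\ln(10\tau)$, so Lemma 7 applies. Moreover $\alpha\le1/40$ and $e^{-(m-2)/(4B)}\le1/(100\tau^2)$.

Condition on the past at the start of a round. Let $M_0,\Psi_0$ be the values at its start and $\Psi'$ the value at its end.

*The increase.* By (b), each step multiplies $\mathbb E\Psi$ by at most $1+\alpha/(100\tau^2)$. As $L\le\tau$, we have $\mathbb E\Psi\le2\Psi_0$ throughout the round. So the bounds in (b), summed over the round, have expectation at most
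$$\frac{\alpha L\Psi_0}{50\tau^2}\le\frac{\alpha L\Psi_0}{50\,n\tau}.$$

*The decrease.* Suppose $M_0>\eta$, and let $i^*$ be a pair with $|u_{i^*}|=M_0$. Consider the first step of the round that selects a pair with $|u_i|\ge(1-1/m)M_0$. Such a step exists whenever $i^*$ is selected in the round, hence with probability at least $L/\tau$. Before this step, $i^*$ is untouched, and by (a) and induction every updated error stays below $M_0$. So $M=M_0$ at this step, and (c) applies to it in place of (b).

Combining the two estimates gives the following inequality, which also holds when $M_0=\eta$:
$$\mathbb E\Psi'\le\Psi_0+\frac{\alpha L\Psi_0}{50\,n\tau}-\frac{\alpha L}{11\tau}\big(M_0^m-\eta^m\big).$$
Put $\nu=\alpha L/(40\,n\tau)$. Since $M_0^m\ge\Psi_0/(2n)$ and $\frac1{22}-\frac1{50}\ge\frac1{40}$, we obtain
$$\mathbb E\Psi'\le(1-\nu)\Psi_0+4n\nu\,\eta^m.$$

Iterating over $k$ rounds yields
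$$\mathbb E\,\Delta(Q_k)^m\le4n\big(\eta^m+e^{-\nu k}\max\{\eta,\Delta(Q_0)\}^m\big).$$
Take $m$-th roots, and use Jensen's inequality and $(4n)^{1/m}\le e^{1/8}<1.2$. ∎

The theorem does not require every strategy to have finite cost, and the selection rule may depend on the table in any way.

## 5 Divergence at the Threshold

We now show that Theorem 8 is optimal up to the constant. Let $d\ge2$, $0<\delta\le1/500$ and $0<\pi<1/12$, and suppose that
$$\frac{3600\,\delta^2}{d\,\ln\frac1{12\pi}}\ \le\ \lambda\ \le\ \frac{\delta}{60\,d}.\tag{$*$}$$
Let $N$ equal $d$ with probability $(1-\delta)/d$, and $0$ otherwise. Consider the BMC
$$\mathcal C:\qquad q\longrightarrow r^N,\qquad r\longrightarrow q^N,$$
for which $c^*(q)=c^*(r)=1/\delta$.

The idea is to update the smaller of the two Q-values with probability $1-\pi$. Downward fluctuations are then corrected quickly. A value that fluctuates above the other is left almost untouched, and becomes the other's target.

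### 5.1 A growing potential

Put $m=300\,\delta/(\lambda d)\ge18000$, and define
$$G(x,y)=(x^m+y^m)^{1/m},\qquad\Phi(x,y)=G(x,y)+4\pi(x+y).$$
The function $\Phi$ is symmetric, convex and homogeneous of degree one. Its partial derivatives lie in $[0,2]$, and $\max\{x,y\}\le\Phi(x,y)\le2\max\{x,y\}$. Let
$$\varphi(x,y)=\mathbb E\ln\Phi\big((1-\lambda)x+\lambda Ny,\ y\big)-\ln\Phi(x,y).$$
This is the expected gain in $\ln\Phi$ from updating the first coordinate, with the cost omitted.

**Lemma 9.** Let $g=\lambda\delta\pi/4$. For $0\le x\le y$ with $y>0$:

(a) $(1-\pi)\varphi(x,y)+\pi\varphi(y,x)\ge g$;

(b) $|\varphi(x,y)-\varphi(y,x)|\le8(1-x/y)$.

*Proof.* By homogeneity we may take $(x,y)=(z,1)$ with $z\in[0,1]$. Put $w=z^{m-2}$.

(a) With probability $1-\pi$, move the first coordinate by $h=\lambda(N-z)$. Otherwise move the second by $h'=\lambda(Nz-1)$. Let $D$ be the resulting change of $\Phi$. We first bound $\mathbb ED$.

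Suppose the first coordinate moves. We have $0\le G_x(z,1)\le w$ and $\mathbb Eh\ge-\lambda\delta$, so the linear Taylor term of $G$ has mean at least $-\lambda\delta w$. The remainder is non-negative by convexity.

If $N=d$, then $\lambda d/2\le h\le\lambda d$. For $t\in[z,z+\lambda d]$ we have $t^m\le e^{300\delta}\le2$, and so
$$G_{xx}(t,1)=(m-1)\,t^{m-2}(t^m+1)^{1/m-2}\ge(m-1)w/9.$$
The expected remainder is therefore at least
$$\frac{1-\delta}{d}\cdot\frac12\cdot\frac{(m-1)w}{9}\cdot\frac{\lambda^2d^2}{4}\ge\frac{m\lambda^2d\,w}{100}=3\lambda\delta w.$$
So $G$ gains at least $2\lambda\delta w$ in expectation.

If the second coordinate moves, then $\mathbb Eh'\ge-\lambda(1-z+\delta)$. By convexity and $0\le G_y\le1$, the expected change of $G$ is at least $-\lambda(1-z+\delta)$.

Over both cases, the expected change of $x+y$ is at least $\lambda((1-2\pi)(1-z)-\delta)\ge\lambda((1-z)/2-\delta)$. Altogether,
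$$\mathbb ED/\lambda\ge\tfrac32\delta w+\pi(1-z)-5\pi\delta.$$
If $1-z\ge6\delta$, the right side is at least $\delta(w+\pi)$. Otherwise $w\ge(1-6\delta)^m\ge e^{-12m\delta}\ge12\pi$ by $(*)$, and the same bound follows. Thus
$$\mathbb ED\ge\lambda\delta(w+\pi).$$

We now pass to logarithms. A coordinate decreases by at most $\lambda$. So $\Phi$ loses at most $\lambda(w+4\pi)$ when the first coordinate moves, and at most $2\lambda$ when the second does. The negative part of $D$ therefore satisfies $\mathbb ED^-\le6\lambda(w+\pi)$.

Also $|D|\le2\lambda d\le\delta/30$ and $\Phi=\Phi(z,1)\in[1,2]$. Using $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$, and $|D|=D+2D^-$, we get
$$\mathbb E\ln\Big(1+\frac D\Phi\Big)\ge\frac1\Phi\Big(\Big(1-\frac\delta{30}\Big)\mathbb ED-\frac\delta{15}\,\mathbb ED^-\Big)\ge\frac{\lambda\delta(w+\pi)}{2\Phi}\ge g.$$

(b) We have $\Phi(z,1)=\Phi(1,z)$. The points $((1-\lambda)z+\lambda N,\,1)$ and $(1-\lambda+\lambda Nz,\,z)$ differ by at most $1-z$ in each coordinate. The values of $\Phi$ at these points thus differ by at most $4(1-z)$, and both are at least $1/2$. ∎

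### 5.2 The matching examples

**Theorem 10.** Assume $(*)$.

(a) On $\mathcal C$, update in each step a type of smaller Q-value with probability $1-\pi$, and the other type with probability $\pi$. This rule has coverage $1/\pi$, and Q-learning diverges exponentially.

(b) There is a BMDP with five types, at most $d$ offspring and $B=1/\delta+3$ on which episodic Q-learning with $L=3$ and $\varepsilon=2\pi$ diverges exponentially under every scheduler. It has coverage $10^5/(\lambda^2\delta\varepsilon^3)$.

*Proof.* Write $x=Q(q)$ and $y=Q(r)$.

(a) From the first step on, $\Phi(x,y)>0$. As $\Phi$ is monotone, each increment of $\ln\Phi$ is at least the increment computed with the cost omitted. The latter is bounded, and by Lemma 9(a) its conditional mean is at least $g$. The strong law for bounded martingale differences gives $\liminf_k\frac1k\ln\Phi\ge g$ almost surely.

(b) We make the $\varepsilon$-greedy choice of actions imitate the rule in (a). Let $\theta=2^{-14}\lambda^2\delta\varepsilon^2$. Add to $\mathcal C$ an initial type $o$ and types $o'$ and $s$:
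$$o\longrightarrow\theta:s\ \text{ or }\ 1-\theta:o',\qquad o'\longrightarrow s,\qquad s\overset{a}{\longrightarrow}q,\qquad s\overset{b}{\longrightarrow}r.$$
Exactly one entity is present before each of the three steps, so the scheduler has no choice. A *shallow* episode updates $o$, $o'$ and $s$. A *deep* episode, which has probability $\theta$, updates $o$, $s$ and one of $q,r$. Each pair is updated in an episode with probability at least $\theta\varepsilon/2$, which gives the stated coverage.

*Step 1: the Q-values of $s$ track $x$ and $y$.* Just before the $j$-th deep episode, $j\ge2$, put $H_j=\max\{x,y\}$ and
$$E_j=\frac{\max\{|Q(s,a)-1-x|,\ |Q(s,b)-1-y|\}}{H_j}.$$
We have $H_j\ge\lambda$, because every updated value is at least $\lambda$.

An update of $(s,a)$ or $(s,b)$ multiplies the corresponding difference by $1-\lambda$. The deep episode changes $x$ or $y$ by at most $\lambda+\lambda dH_j\le2H_j$, and $H_{j+1}\ge H_j/2$.

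Let $n_a$ and $n_b$ count the shallow episodes between deep episodes $j$ and $j+1$ in which exploration picks $a$ and $b$, respectively. With $\rho_j=(1-\lambda)^{n_a}+(1-\lambda)^{n_b}$ we get
$$E_{j+1}\le2\rho_j(E_j+2).$$
The $\rho_j$ are i.i.d. Conditioning on the first episode gives $\mathbb E(1-\lambda)^{n_a}=\theta/(\theta+\lambda(1-\theta)\varepsilon/2)$, and likewise for $n_b$. Hence
$$\mathbb E\rho_j\le\bar\rho:=\frac{8\theta}{\lambda\varepsilon}\le\frac14.$$

Extend $(\rho_j)$ to a two-sided i.i.d. sequence, and set $W_j=2\sum_{l\ge1}\prod_{t=1}^l(2\rho_{j-t})$. This sequence is stationary and ergodic, has mean at most $8\bar\rho$, and satisfies $W_{j+1}=2\rho_j(W_j+2)$. So $E_j\le W_j+E_2\prod_{t=2}^{j-1}(2\rho_t)$, and the last term tends to $0$ almost surely. By the ergodic theorem,
$$\limsup_k\frac1k\sum_{j=2}^kE_j\le8\bar\rho\quad\text{almost surely.}$$

*Step 2: growth.* In a deep episode the greedy action is played with probability $1-\pi$. If it leads to a type of smaller Q-value, then by Lemma 9(a) the cost-free increment of $\ln\Phi$ has conditional mean at least $g$. Otherwise $|x-y|\le2E_jH_j$, and by both parts of the lemma the conditional mean is at least $g-16E_j$.

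As in (a), it follows that the asymptotic growth of $\ln\Phi$ per deep episode is almost surely at least $g-128\bar\rho=g/2$. Deep episodes have density $\theta>0$, so the divergence is exponential. ∎

Let $\lambda^*(d,B,\tau)$ be the supremum of all $\lambda_0\le1$ such that every rate below $\lambda_0$ is stable on all BMDPs with parameters $d$ and $B$, under all selection rules with coverage $\tau$. Define $\lambda^*_{\rm ep}\ge\lambda^*$ in the same way, allowing only episodic Q-learning with the uniform scheduler and coverage $\tau$.

**Corollary 11.** For $d\ge2$, $B\ge10^5$ and $\tau\ge144$,
$$\frac1{400\,dB^2\ln(10\tau)}\le\lambda^*(d,B,\tau)\le\frac{7200}{dB^2\ln\tau}.$$
If moreover $\tau\ge(dB)^{12}$, then $\lambda^*_{\rm ep}(d,B,\tau)\le10^5/(dB^2\ln\tau)$.

*Proof.* The lower bound is Theorem 8. For the upper bound take $\delta=1/B$, $\pi=1/\tau$ and $\lambda=7200/(dB^2\ln\tau)$. Then $(*)$ holds, because $\ln(\tau/12)\ge\frac12\ln\tau$ and $B\ln\tau\ge432000$. Apply Theorem 10(a).

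For the last claim take $\delta=1/(B-3)$ and $\varepsilon=2\pi=\tau^{-1/12}\le1/(dB)$. Let $\lambda$ be the left side of $(*)$. The right inequality of $(*)$ holds because $216000\,\delta\le3\le\ln\frac1{6\varepsilon}$. Since $\ln\frac1{6\varepsilon}\ge\frac1{24}\ln\tau$, we have $\lambda\le10^5/(dB^2\ln\tau)$. Finally, $\lambda\ge3600\,\varepsilon^3$ and $\delta\ge\varepsilon$, so the coverage in Theorem 10(b) is at most $\varepsilon^{-10}\le\tau$. ∎

Theorem 10(b) also covers the exploration rate $\varepsilon=0.1$ used in [8]. For large $B$ it gives divergence at a rate of order $1/(dB^2)$, with coverage polynomial in $dB$. In that case the two bounds differ by a factor of order $\ln(dB)$.

## 6 Deferred Updates

The examples of Section 3 diverge even on complete episodes. The sum $S=\sum_qQ(q)$ shows why. Over a complete episode of a BMC with initial type $q_0$ and total cost $C$, it changes by
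$$\lambda\Big(C-Q(q_0)+\sum_{e}\big(Q^{\rm spawn}_e-Q^{\rm expand}_e\big)\Big).$$
Here $Q(q_0)$ is the value at the start of the episode, and $e$ ranges over the entities other than the initial one. The two terms are the Q-value of the type of $e$ as read when $e$ is spawned, and just before $e$ is expanded. They can differ because other entities of the same type may be expanded while $e$ waits.

The following *deferred update* removes the last sum. When an entity of type $q$ is expanded, compute $z=\lambda Q(q)$ and set
$$Q(q)\leftarrow Q(q)-z+\lambda c(q).$$
Then, if the entity has a parent, add $z$ to the Q-value of the parent's type. Each parent still receives $\lambda$ times the value of each child, but the value is read later. The only extra memory is the parent's type for each waiting entity.

**Theorem 12.** Consider a BMC with finite $c^*$ and complete episodes. For every $\lambda\in(0,1)$ and every scheduler, Q-learning with deferred updates is stable, and
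$$\frac1k\sum_{j=0}^{k-1}Q_j(q_0)\longrightarrow c^*(q_0)\quad\text{almost surely.}$$

*Proof.* Discard the unreachable types, whose values never change. Let $C_k$ be the cost of episode $k$, and $S_k$ the sum of the entries of $Q_k$. Only the amount $z$ of the initial entity leaves the table, so
$$S_k=S_{k-1}+\lambda\big(C_k-Q_{k-1}(q_0)\big).$$
The $C_k$ are i.i.d. with mean $c^*(q_0)$. It therefore suffices to show that $\sup_k\mathbb ES_k<\infty$ and that $S_k/k\to0$ almost surely.

Number the types $q_0,\dots,q_{n-1}$ so that each $q_j$ with $j\ge1$ can be spawned by a type of smaller index. As $c^*$ is finite, there is a finite family tree $t_j$ of positive probability that contains such a parent and child. Let $t_0$ be any finite family tree of positive probability, and let $\ell$ be the total size of $t_0,\dots,t_{n-1}$. Group the episodes into blocks of $n$. Call a block *good* if its trees are $t_{n-1},\dots,t_0$, in this order.

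For a given order of expansions, each step acts on the table by a non-negative matrix and then adds $\lambda c(q)$ to one entry. The matrix has column sums at most 1 and diagonal entries at least $1-\lambda$.

Follow a unit of value held at $q_j$ at the start of a good block. One route for it is to stay at $q_j$ until the designated child in $t_j$ is expanded, move to a type of smaller index, and continue in this way until it reaches $q_0$. It then leaves the table at the first step of $t_0$. This route has weight at least $\kappa=\lambda^n(1-\lambda)^\ell$, whatever the scheduler does. Hence
$$S_{(l+1)n}\le A_lS_{ln}+\lambda C'_l,$$
where $C'_l$ is the cost of block $l$, and $A_l$ is $1-\kappa$ for a good block and $1$ otherwise.

The pairs $(A_l,C'_l)$ are i.i.d., with $\mathbb EA_l<1$ and $\mathbb EC'_l<\infty$. Extend them to a two-sided sequence. Then
$$S_{ln}\le S_0+W_l,\qquad W_l=\lambda\sum_{i<l}C'_i\prod_{i<j<l}A_j.$$
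Throughout block $l$ we have $S\le S_0+W_l+\lambda C'_l$. The variables $W_l+\lambda C'_l$ are identically distributed with finite mean. This gives the bound in expectation, and the Borel–Cantelli lemma gives $S_k/k\to0$. ∎

## 7 Conclusion

On a finite discounted MDP, a constant learning rate in $(0,1)$ that is too large only costs accuracy. On a BMDP of finite optimal cost it can make the Q-values grow exponentially and the learned strategy arbitrarily bad, and no order of expansion prevents this. The largest safe rate is of order $1/(dB^2\ln\tau)$, so it has to be chosen according to the size of the optimal costs.

Two questions remain open. The episodic example that matches the threshold uses truncated episodes. For complete episodes we have shown divergence at rates of order $1/B$ in general and $(\ln B)/B$ with binary branching, but we have not determined the threshold. We have also analysed deferred updates only for BMCs, and we do not know whether they extend to control.

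## References

1. Antrobius, D., Zhang, S.: On the divergence of differential temporal difference learning without local clocks. arXiv:2605.06874 (2026)
2. Baird, L.: Residual algorithms: reinforcement learning with function approximation. In: ICML (1995)
3. Beck, C.L., Srikant, R.: Error bounds for constant step-size Q-learning. Systems & Control Letters 61 (2012)
4. Chen, Z., Maguluri, S.T.: Non-asymptotic convergence of stochastic iterative algorithms: a Lyapunov framework. arXiv:2605.31309 (2026)
5. Chen, Z., Maguluri, S.T., Shakkottai, S., Shanmugam, K.: Finite-sample analysis of contractive stochastic approximation using smooth convex envelopes. In: NeurIPS (2020)
6. Denrell, J., March, J.G.: Adaptation as information restriction: the hot stove effect. Organization Science 12 (2001)
7. Etessami, K., Wojtczak, D., Yannakakis, M.: Recursive stochastic games with positive rewards. Theoretical Computer Science 777 (2019)
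8. Hahn, E.M., Perez, M., Schewe, S., Somenzi, F., Trivedi, A., Wojtczak, D.: Model-free reinforcement learning for branching Markov decision processes. In: CAV (2021). arXiv:2106.06777
9. Hahn, E.M., Perez, M., Schewe, S., Somenzi, F., Trivedi, A., Wojtczak, D.: Recursive reinforcement learning. In: NeurIPS (2022). arXiv:2206.11430
10. Huo, D., Chen, Y., Xie, Q.: Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. In: SIGMETRICS (2023)
11. Peng, Y.: Hitting-time bounds for asynchronous Q-learning. arXiv:2610.13901 (2026)
12. Qu, G., Wierman, A.: Finite-time analysis of asynchronous stochastic approximation and Q-learning. In: COLT (2020). arXiv:2002.00260
13. Sutton, R.S., Barto, A.G.: Reinforcement Learning: An Introduction, 2nd edn. MIT Press (2018)
14. Tsitsiklis, J.N.: Asynchronous stochastic approximation and Q-learning. Machine Learning 16 (1994)
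15. Tsitsiklis, J.N., Van Roy, B.: An analysis of temporal-difference learning with function approximation. IEEE Transactions on Automatic Control 42 (1997)
16. Wan, Y., Naik, A., Sutton, R.S.: Learning and planning in average-reward Markov decision processes. In: ICML (2021). arXiv:2006.16318
17. Zhang, Y., Xie, Q.: Constant stepsize Q-learning: distributional convergence, bias and extrapolation. arXiv:2401.13884 (2024)
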